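# An inverse-square law for attractor manifolds in equivariant recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry organizes the fixed points of a recurrent network into manifolds, but does not determine which manifolds are stable. Here we prove a selection rule that holds for every compact Lie group, every coupling strength and every continuously differentiable, non-decreasing transfer function. We consider reciprocal networks in which each neuron is labeled by a unit vector and weights depend on the distance between labels. Our assumption is that the non-constant Taylor coefficients of the kernel, as a function of the overlap between labels, are non-negative and decrease geometrically. The population vector then maps every linearly stable fixed-point manifold onto an orbit in label space, as a finite covering. Conversely, every non-zero orbit is an attractor for suitable labels and couplings.

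For smoothed power-law kernels $(\sigma^2+|u-v|^2)^{-\alpha/2}$, the rule holds for all domains and all widths $\sigma$ if and only if $\alpha\le2$. If $\alpha>2+2\sigma^2$, every compact homogeneous manifold occurs, for a suitable high-dimensional domain and sigmoid, as an attractor on which the population vector vanishes. The inequality behind the rule needs no symmetry, and under the same kernel assumption it bounds the number of slow directions in finite, heterogeneous networks.

## Introduction

Population activity lies close to a ring in the head-direction system (Chaudhuri et al. 2019) and close to a torus in modules of grid cells (Gardner et al. 2022). Models of these circuits share one design. Each neuron is assigned a preferred value of a variable, neurons with similar preferences excite each other, and inhibition limits the total activity (Amari 1977; Ben-Yishai et al. 1995; Claudi et al. 2025). The stored value is read from the population vector, the sum of preferred values weighted by firing rates (Georgopoulos et al. 1986). This design presumes that the attractors of the network have the geometry of the encoded variable.

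Di Bernardo, Valente, Mastrogiuseppe and Ostojic (2025) placed such models in the general class of equivariant recurrent neural networks (RNNs). When the connectivity has a symmetry group $G$, fixed points form manifolds $G/H$. Their examples show that one connectivity can produce manifolds with several different subgroups $H$, some stable and some not. Stability was determined there for individual low-rank models with a fixed transfer function. This leaves open whether any principle restricts the stable manifolds across groups, ranks and non-linearities.

Here we give such a principle for a class of kernels that we call *tapered*, in which each Taylor coefficient from the quadratic one onward is non-negative and at most a fixed fraction of the previous one. The class contains both low-rank kernels and arbitrarily narrow kernels of infinite rank. For reciprocal, distance-dependent connectivity and $C^1$ non-decreasing transfer functions, we show that:

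(i) with a tapered kernel and labels in $\mathbb R^n$, a stable state has at most $n+1$ slow directions, whether or not the network has any symmetry;

(ii) in an equivariant RNN with a tapered kernel, every stable fixed-point manifold is a finite cover of an orbit of $G$ in $\mathbb R^n$, and every non-zero orbit is an attractor of some such network;

(iii) if the Taylor coefficients are non-negative and the quadratic one exceeds the (positive) linear one, every compact homogeneous manifold is an attractor with zero population vector, for a suitable domain and sigmoid.

For power-law and Gaussian kernels, (ii) and (iii) cover all parameter values except the boundary between them. We first explain the mechanism in the ring model. We then prove the general results and apply them to toroidal, spherical and finite networks.

## 1 Recurrent neural networks

Neurons are labeled by points $u$ of a compact subset $\Omega$ of the unit sphere in $\mathbb R^n$, distributed according to a probability measure $\mu$. For a network of $N$ neurons, $\mu$ is the empirical measure of the labels. Integrals and inner products are taken with respect to $\mu$. The activation $x:\Omega\to\mathbb R$ evolves as

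$$
x^{t+1}=x^t+\Delta t\,\big(-x^t+\mathcal C\,\Phi[x^t]\big),\qquad
(\mathcal Cf)(u)=\int\big(J_0+J_1\,c(u\cdot v)\big)f(v)\,d\mu(v). \tag{1}
$$

The kernel $c\in C^1[-1,1]$ is a function of the overlap $s=u\cdot v=1-\frac12|u-v|^2$. We normalize it by $c(0)=0$, absorbing constants into $J_0\in\mathbb R$, and we take $J_1>0$. Throughout, $\Phi$ is $C^1$ and non-decreasing.

The firing rate, gain and population vector of a state $x$ are

$$
r=\Phi[x],\qquad V=\Phi'[x],\qquad m=\int r(u)\,u\,d\mu(u).
$$

The Jacobian of the recurrent input is $\mathcal CV$. It has the same non-zero eigenvalues as the compact self-adjoint operator $V^{1/2}\mathcal CV^{1/2}$. We list the positive ones as $\lambda_1\ge\lambda_2\ge\dots$, with multiplicity, and complete the list with zeros if it is finite.

For a rate perturbation $f\in V^{1/2}L^2(\mu)$, write $\|f\|_V^2=\int_{V>0}f^2/V$. Then

$$
\langle f,\mathcal Cf\rangle\le\lambda_1\|f\|_V^2. \tag{2}
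$$

Conversely, if $\langle f,\mathcal Cf\rangle\le\kappa\|f\|_V^2$ with $\kappa\ge0$ on a subspace of codimension at most $k$, the min–max principle gives $\lambda_{k+1}\le\kappa$.

Suppose that $\xi$ is tangent to a curve of fixed points, and set $\delta=V\xi$. Differentiating $x=\mathcal C\Phi[x]$ gives

$$
\mathcal C\delta=\xi,\qquad \langle\delta,\mathcal C\delta\rangle=\|\delta\|_V^2. \tag{3}
$$

We call $\delta$ a *neutral mode*.

A fixed point is *stable* if $\lambda_1\le1$. Otherwise some perturbation grows exponentially, for every $\Delta t>0$. A $D$-dimensional manifold of fixed points is *attracting* if $\lambda_{D+1}<1$ along it. Its $D$ tangent directions are then neutral, and transverse perturbations decay for small $\Delta t$.

## 2 Stability in ring models

### 2.1 Modulating a neutral mode

Let $\Omega$ be the unit circle with uniform measure and $u=(\cos\theta,\sin\theta)$. Denote the Fourier coefficients of the connectivity by $\hat J_k=\hat J_{-k}$, so that $\langle f,\mathcal Cf\rangle=\sum_k\hat J_k|\hat f_k|^2$. Rotating a fixed point produces the neutral mode $\delta=dr/d\theta$.

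The difficulty in using Eq. (2) is that $V$ depends on the unknown fixed point. We can eliminate $V$ by testing the two perturbations $\delta\cos\theta$ and $\delta\sin\theta$. By Eq. (3),

$$
\|\delta\cos\theta\|_V^2+\|\delta\sin\theta\|_V^2=\|\delta\|_V^2=\langle\delta,\mathcal C\delta\rangle .
$$

Multiplication by $e^{\pm i\theta}$ shifts frequencies by one. Adding the two inequalities (2) at a stable fixed point therefore gives

$$
\sum_{k\ge1}\big(\hat J_{k-1}-2\hat J_k+\hat J_{k+1}\big)\,|\hat\delta_k|^2\le0. \tag{4}
$$

The coefficients of this inequality depend only on the connectivity.

### 2.2 The rank five ring model

Consider the connectivity $w_0+w_1\cos\theta+w_2\cos2\theta$ studied by Di Bernardo et al. (2025), with $w_1,w_2>0$. If $m=0$, then $\hat\delta_1=0$ and Eq. (4) becomes

$$
(w_1-2w_2)|\hat\delta_2|^2+w_2|\hat\delta_3|^2\le0 .
$$

For $w_1>2w_2$ this forces $\hat\delta_2=0$, so $dx/d\theta=\mathcal C\delta=0$. Every stable non-uniform state therefore has a non-zero population vector, whatever $w_0$ and $\Phi$ are.

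The factor $2$ is exact. Take $\Phi=1+\tanh$ and $w_0=0$. The two-bump state $x=\varrho\cos2\theta$ has $m=0$, and is a fixed point when $w_2=\varrho/\int\tanh(x)\cos2\theta$. Its gain is even and $\pi/2$-periodic, so the eigenvalues are

$$
\tfrac12w_1\!\int V\quad(\text{twice}),\qquad w_2\!\int V\cos^22\theta,\qquad w_2\!\int V\sin^22\theta=1 .
$$

Let $\varrho\to\infty$ with $w_1/w_2$ fixed. The gain concentrates at the zeros of $\cos2\theta$, so the first two expressions tend to $w_1/(2w_2)$ and $0$. If $w_1<2w_2$, the two-bump ring is thus attracting at strong coupling.

As a function of the overlap, this connectivity equals $w_1s+2w_2s^2$ up to a constant. The threshold is the point at which its quadratic coefficient overtakes its linear one. We now show that the same comparison governs all groups.

## 3 A selection rule for equivariant RNNs

### 3.1 Tapered kernels

We call the kernel $c$ *tapered* if, for some $\gamma<1$,

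$$
c(s)=\sum_{j\ge1}a_js^j,\qquad a_1>0,\qquad 0\le a_{j+1}\le\gamma a_j\quad\text{for all }j\ge1. \tag{5}
$$

The power law $(\sigma^2+|u-v|^2)^{-\alpha/2}$, with $\alpha,\sigma>0$, is proportional to $(1-\beta s)^{-\alpha/2}$, where $\beta=2/(2+\sigma^2)$. Its coefficients satisfy

$$
\frac{a_{j+1}}{a_j}=\beta\,\frac{j+\alpha/2}{j+1},\qquad\text{and in particular}\qquad\frac{a_2}{a_1}=\frac{\alpha+2}{2\sigma^2+4}. \tag{6}
$$

For $\alpha\le2$ every ratio is at most $\beta<1$. For $\alpha>2$ the first ratio is the largest. The kernel is therefore tapered when $\alpha<2+2\sigma^2$, and has $a_2>a_1$ when $\alpha>2+2\sigma^2$.

The Gaussian $e^{-|u-v|^2/2\sigma^2}$ has $a_{j+1}/a_j=1/(\sigma^2(j+1))$. It is tapered when $\sigma^2>1/2$, and has $a_2>a_1$ when $\sigma^2<1/2$.

### 3.2 A spectral gap that does not depend on the state

The first result makes no use of symmetry.

**Theorem 1.** *Let $c$ be tapered, let $\Omega$ and $\mu$ be arbitrary, and let $V\ge0$ be any bounded gain. Every rate perturbation $f$ with $\int fu=0$ satisfies*

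$$
\langle f,\mathcal Cf\rangle\le J_0\Big(\int f\Big)^2+\gamma\lambda_1\|f\|_V^2 . \tag{7}
$$

*Hence $\lambda_{n+2}\le\gamma\lambda_1$. If $J_0\le0$, then $\lambda_{n+1}\le\gamma\lambda_1$, and the population vector immerses every $C^1$ manifold of stable fixed points in $\mathbb R^n$.*

*Proof.* For $j\ge0$, define

$$
M_j=\iint(u\cdot v)^jf(u)f(v)=\Big|\int f\,u^{\otimes j}\Big|^2\ge0 .
$$

By assumption $M_1=0$. Apply Eq. (2) to $fu_1,\dots,fu_n$ and add. On the left, the connectivity is multiplied by $\sum_iu_iv_i=u\cdot v$. On the right, $\sum_iu_i^2=1$. We obtain

$$
J_1\sum_{j\ge1}a_jM_{j+1}\le\lambda_1\|f\|_V^2 .
$$

On the other hand, Eq. (5) gives

$$
\langle f,\mathcal Cf\rangle=J_0M_0+J_1\sum_{j\ge1}a_{j+1}M_{j+1}\le J_0M_0+\gamma J_1\sum_{j\ge1}a_jM_{j+1}.
$$

Together these prove Eq. (7). The eigenvalue bounds follow by min–max, with the extra constraint $\int f=0$ when $J_0>0$.

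Finally, let $J_0\le0$ and let $\xi$ be tangent to a manifold of stable fixed points. The derivative of $m$ along $\xi$ is $\int\delta u$. If it vanishes, Eqs. (3) and (7) give $\|\delta\|_V^2\le\gamma\|\delta\|_V^2$. Hence $\delta=0$ and $\xi=\mathcal C\delta=0$. ∎

### 3.3 Structure of stable fixed-point manifolds

Now let a compact Lie group $G$ act orthogonally on $\mathbb R^n$. Let $\Omega$ be the orbit of a unit vector, with its invariant measure. Equation (1) is then an equivariant RNN.

A fixed point $x$ generates the *fixed-point manifold*

$$
\mathcal M_x=\{x\circ g^{-1}:g\in G\}\cong G/H_x,
$$

where $H_x$ is the subgroup that fixes $x$. All points of $\mathcal M_x$ have the same spectrum (Di Bernardo et al. 2025). The state $x\circ g^{-1}$ has population vector $gm$, so $H_x$ is contained in the stabilizer $G_m$ of $m$. Stability forces these two groups to agree up to finite index.

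**Theorem 2.** *Let $c$ be tapered.*

*(a) For every orbit $\Omega$, all $J_0\in\mathbb R$ and $J_1>0$, and every $C^1$ non-decreasing $\Phi$, each stable fixed point $x$ is invariant under the identity component of $G_m$. The population vector is thus a finite covering*

$$
\mathcal M_x\longrightarrow Gm\subset\mathbb R^n ,
$$

*and a diffeomorphism if $G_m$ is connected. In particular, if $G$ is connected, a stable state with $m=0$ is uniform.*

*(b) Conversely, let $\Omega$ be the orbit of any unit vector, and let $\Phi=1+\tanh$. For suitable $J_0<0<J_1$, the network has an attracting fixed-point manifold that is equivariantly diffeomorphic to $\Omega$.*

*Proof.* (a) Let $X$ belong to the Lie algebra of $G_m$. Since $c$ is $C^1$, so is $x=\mathcal Cr$. The fixed points $x\circ e^{\varepsilon X}$ define a tangent vector $\xi$ and a neutral mode $\delta$. Because $\mu$ is invariant,

$$
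\int\delta=0,\qquad\int\delta\,u=-Xm=0 .
$$

Equations (3) and (7) give $\|\delta\|_V^2\le\gamma\|\delta\|_V^2$, so $\xi=\mathcal C\delta=0$. Thus $H_x$ contains the identity component of $G_m$. Since $G_m$ is compact, $H_x$ has finite index in it. The population vector is the natural map $G/H_x\to G/G_m$, which is therefore a finite covering.

(b) Write $c(u\cdot v)=c(1)\,\chi(u)\cdot\chi(v)$, where

$$
\chi(u)=c(1)^{-1/2}\big(\sqrt{a_j}\,u^{\otimes j}\big)_{j\ge1}.
$$

The map $\chi$ is equivariant and takes values in the unit sphere of a Hilbert space. It is smooth because the $a_j$ decay geometrically, and it is an embedding because $a_1>0$. The claim follows from Proposition A in Appendix A. ∎

### 3.4 Manifolds hidden from the population vector

When the first two coefficients are in the opposite order, the population vector can miss an attractor of any homogeneous geometry.

**Theorem 3.** *Let $c(s)=\sum_{j\ge1}a_js^j$, with $a_j\ge0$, $\sum_j ja_j<\infty$ and $0<a_1<a_2$. Let $Y$ be a homogeneous space of a compact connected Lie group, with $\dim Y\ge1$. Then there are a compact connected Lie group $G$, an orbit $\Omega\subset\mathbb R^n$, couplings $J_0<0<J_1$ and a bounded, analytic, increasing $\Phi$ with the following properties.*

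*The network has an attracting fixed-point manifold diffeomorphic to $Y$, on which $m=0$. Moreover, $Y$ does not cover any orbit of $G$ in $\mathbb R^n$.*

The proof is given in Appendix B. Each label combines a point of $Y$ with auxiliary unit vectors of high dimension. Activity that depends only on the point of $Y$ has zero population vector, and is amplified by the quadratic term of $c$. Perturbations that change the population vector are amplified by the linear term. We choose the labels so that the ratio of these two amplifications approaches $a_2/a_1$.

### 3.5 The inverse-square law

Say that a kernel *obeys the selection rule* if the conclusion of Theorem 2(a) holds for all $n$, $G$, $\Omega$, $J_0$, $J_1$ and $\Phi$. Theorems 2 and 3, together with Section 3.1, give the following.

**Corollary.** *The kernel $(\sigma^2+|u-v|^2)^{-\alpha/2}$ obeys the selection rule if $\alpha<2+2\sigma^2$, and violates it if $\alpha>2+2\sigma^2$. It obeys the rule at every width $\sigma>0$ if and only if $\alpha\le2$. The Gaussian kernel obeys the rule if $\sigma^2>1/2$, and violates it if $\sigma^2<1/2$.*

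## 4 Examples

### 4.1 Toroidal RNNs

Label neurons by $u=(\varrho_1e^{i\theta_1},\dots,\varrho_de^{i\theta_d})\in\mathbb R^{2d}$, where $\varrho_k>0$ and $\sum_k\varrho_k^2=1$. Let $G=\mathbb T^d$ act by shifting the angles. The stabilizer of $m=(m_1,\dots,m_d)$ consists of the shifts of those angles for which $m_k=0$, and is connected.

For a tapered kernel, Theorem 2 therefore gives $H_x=G_m$ at every stable fixed point. Such a state depends only on the angles with $m_k\ne0$, and the phases of these $m_k$ are global coordinates on its manifold. Of the infinitely many closed subgroups of $\mathbb T^d$, at most $2^d$ can occur.

For $d=2$, the possible stable manifolds are a point, a ring along either axis, and the full torus. These are the types that Di Bernardo et al. (2025) found at rank five, and no tapered kernel of higher rank adds another. In particular, oblique bands are unstable, and so is any lattice pattern whose unit cell is repeated more than once on the torus. A stable grid of that kind requires a kernel outside the class (5).

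### 4.2 Spherical RNNs

Let $\Omega=S^d$ with $d\ge2$, and $G=SO(d+1)$. The stabilizer of a non-zero vector is the connected group $SO(d)$. For a tapered kernel, every stable non-uniform state is therefore axially symmetric, and its manifold is a sphere. On $S^2$ this excludes all three-dimensional manifolds $SO(3)/H$ with $H$ finite.

The threshold in the Corollary concerns all domains at once. On a particular domain the rule can hold for more kernels. On spheres, neutral modes can be combined before they are modulated, which gives the following result (Appendix C).

**Theorem 4.** *Let $\Omega=S^d$ with $d\ge2$. Suppose that, up to an additive constant, the non-constant $C^1$ kernel $c$ is one of the following:*

*(a) a sum $\sum_{K\ge1}b_K(1+s)^K$ with $b_K\ge0$, restricted to $K\le4$ if $d=2$ and to $K\le15$ if $d=3$, and unrestricted if $d\ge4$;*

*(b) a power law of any width $\sigma>0$, with $\alpha\le2d-2$.*

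*Then, for all $J_0\in\mathbb R$, $J_1>0$ and every $C^1$ non-decreasing $\Phi$, each stable fixed point is either uniform or a single bump, that is, a strictly increasing function of $u\cdot e$ for some unit vector $e$.*

For $d\ge4$, class (a) contains all Gaussians and all the power laws, at every width.

### 4.3 Finite and heterogeneous networks

Theorem 1 uses the neurons only through their labels and gains. It therefore applies to a finite network with arbitrary labels, in which each neuron has its own transfer function and static input.

Let $c$ be tapered and $J_0\le0$. Any closed $C^1$ manifold of stable fixed points then immerses in $\mathbb R^n$, and so has dimension at most $n-1$. This includes manifolds obtained by fine-tuning single-neuron properties. For instance, if neurons are labeled by one angle, no such tuning produces a stable torus or sphere.

In finite networks, continuous attractors are usually replaced by manifolds of slow points (Ságodi et al. 2024). The bound $\lambda_{n+1}\le\gamma\lambda_1$ holds at every state, fixed or not. Wherever $\lambda_1\le1+\varepsilon$, all but $n$ eigenvalues of the linearized vector field $-1+\mathcal CV$ are at most $-1+\gamma(1+\varepsilon)$, independently of $N$.

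The gap also tolerates synaptic disorder. Suppose that gains are at most $\Gamma$, and add to $\mathcal C$ a symmetric matrix of norm $\varepsilon$. By Weyl's inequality each $\lambda_k$ moves by at most $\varepsilon\Gamma$. Every stable state of the perturbed network thus satisfies

$$
\lambda_{n+1}\le\gamma+(1+\gamma)\,\varepsilon\Gamma .
$$

## Discussion

For tapered kernels, the action of the symmetry group on the encoded variable gives a list of possible attractor geometries, up to finite covers. The transfer function and coupling strengths can only choose among them. The list does not grow with the rank of the connectivity, and every motion along a stable fixed-point manifold moves the population vector. For power laws, inverse-square decay is the steepest that guarantees this on all domains and at all widths.

The closest earlier work is that of Di Bernardo et al. (2025), whose framework and ring example we use. Other analyses of stability in neural fields rely on a step non-linearity (Amari 1977), on expansions near a bifurcation (Ermentrout 1991; Bressloff et al. 2001), or on reduced equations and numerical continuation (Veltz & Faugeras 2010). More recently, Mo (2026) studied the neutral directions of a given orbit and their response to defects, and Centonze (2026) derived mean-field phase diagrams for distance-dependent kernels on homogeneous spaces. The rule proved here constrains all stable fixed points without computing any of them.

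The method has several precedents. Multiplying an eigenfunction by coordinate functions to obtain universal eigenvalue inequalities goes back to Payne, Pólya & Weinberger (1956). Summing a second variation over a geometric family of perturbations is the method of Lawson & Simons (1973). It has been applied to synchronization on spheres (Markdahl et al. 2018; Criscitiello et al. 2024), and a related argument reduces the dimension of noise-stable partitions (Heilman & Tarter 2021). Theorem 1 also resembles the multiplicity bounds of Colin de Verdière (1990), with a metric assumption in place of a topological one.

On spheres, the symmetry of global energy minimizers follows from rearrangement inequalities (Baernstein & Taylor 1976), which do not address other stable states. Theorem 4 is closer to the result that stable hypersurfaces of constant mean curvature are round (Barbosa et al. 1988), and to symmetry results for solutions of low Morse index (Pacella & Weth 2007). The latter assume a convexity property that sigmoids lack.

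Our results have several limits. They assume reciprocal connections and a differentiable transfer function. Theorem 2 does not say which orbits are selected for a given domain and transfer function, nor does it give the degree of the covering when $G_m$ is disconnected. Theorem 3 uses a specially constructed domain of high dimension and a sigmoid adapted to $Y$. We have not settled the boundary case $a_1=a_2$, or whether Theorem 4 holds for narrow Gaussians on $S^2$ and $S^3$.

## Appendix A. Realizing an orbit as an attractor

**Proposition A.** *Let a compact Lie group $G$ act orthogonally on a real Hilbert space $\mathcal H$. Let $Y$ be the orbit of a unit vector, and assume that it is a $C^2$ embedded submanifold, of dimension $D$. For suitable $J_0<0<J_1$, the network on $Y$ with connectivity $J_0+J_1\,u\cdot v$ and $\Phi=1+\tanh$ has an attracting fixed-point manifold equivariantly diffeomorphic to $Y$.*

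*Proof.* For $w\in Y$, let $P_w$ be the orthogonal projection onto $T_wY$, and $P_w^\perp=1-P_w$. Since $Y$ is compact and $C^2$, there is a constant $A$ such that

$$
|P_w^\perp(u-w)|\le A|u-w|^2\qquad\text{for all }u,w\in Y. \tag{8}
$$

*Choice of the state.* Fix $v\in Y$, with stabilizer $K$. Let $\Psi(x)=\log(1+e^{2x})$, so that $\Psi'=\Phi$. For large $\Lambda$, let $e$ maximize

$$
W(e)=\int\Psi\big(\Lambda(e\cdot u-4)\big)
$$

over the closed unit ball of $K$-fixed vectors in $\mathcal H$. A maximizer exists by weak compactness and dominated convergence. Set

$$
x(u)=\Lambda(e\cdot u-4),\qquad r=\Phi[x],\qquad\bar r=\int r .
$$

For negative arguments, both $\Psi(x)$ and $\Phi(x)$ lie within constant factors of $e^{2x}$. Hence $W(v)$ is of order $\Lambda^{-D/2}e^{-6\Lambda}$. Let $w$ maximize $e\cdot u$ on $Y$. The inequality $W(e)\ge W(v)$ forces $e\cdot w\to1$, and so $|e-w|\to0$, as $\Lambda\to\infty$.

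Both $e$ and $w$ are orthogonal to $T_wY$, which gives

$$
e\cdot(w-u)=\tfrac12|u-w|^2-(e-w)\cdot P_w^\perp(u-w).
$$

By Eq. (8), this lies between $\frac14|u-w|^2$ and $\frac34|u-w|^2$ for large $\Lambda$. Thus $w$ is the only maximum of $x$, and comparison with Gaussian integrals gives

$$
\int r\,|u-w|^k=O\big(\bar r\,\Lambda^{-k/2}\big)\qquad(1\le k\le4). \tag{9}
$$

*Fixed point.* By Eq. (9), $|m/\bar r-w|\to0$, so $|m|\ge\bar r/2$ for large $\Lambda$. The gradient of $W$ at $e$ is $\Lambda m$, which is $K$-fixed and non-zero. Maximality then implies $|e|=1$ and $m=|m|e$. Therefore $x$ is a fixed point for

$$
J_0=-4\Lambda/\bar r,\qquad J_1=\Lambda/|m|\le2\Lambda/\bar r .
$$

*Symmetry.* We have $K\subset H_x\subset G_w$, because $w$ is the only maximum of $x$. The compact Lie groups $K$ and $G_w$ are conjugate, so they have the same dimension and number of components. Hence $H_x=K$ and $\mathcal M_x\cong Y$.

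*Stability.* Suppose that $f$ satisfies the $D$ conditions $\int fP_w(u-w)=0$. Then $\int fu=(\int f)w+\int fP_w^\perp(u-w)$. By Eq. (8) and the Cauchy–Schwarz inequality,

$$
\langle f,\mathcal Cf\rangle\le(J_0+2J_1)\Big(\int f\Big)^2+2J_1A^2\Big(\int V|u-w|^4\Big)\|f\|_V^2 .
$$

The first term is non-positive. Since $V\le2r$, Eq. (9) shows that the second is $O(1/\Lambda)\|f\|_V^2$. Thus $\lambda_{D+1}<1$ for large $\Lambda$. ∎

## Appendix B. Construction of hidden manifolds

Here we prove Theorem 3. Write $Y=G_0/K$, with $G_0$ compact and connected, and let $D=\dim Y$. Every closed subgroup of a compact Lie group is the stabilizer of a vector in some finite-dimensional orthogonal representation (Bredon 1972). We may therefore regard $Y$ as an orbit in the unit sphere of some $\mathbb R^q$.

### B.1 The target network and the transfer function

Let $\chi(y)=(1,y)/\sqrt2$ and $\rho(y,\tilde y)=\chi(y)\cdot\chi(\tilde y)$. Apply Proposition A to the embedding $\chi\otimes\chi$. This gives a finite-rank operator $\mathcal K$ on $Y$, with kernel $b_0+b_1\rho^2$ and $b_0<0<b_1$. With $\Phi_0=1+\tanh$, it has an attracting manifold through a fixed point $x_0$ whose stabilizer is $K$. Let $U$ be the range of $\mathcal K$, which contains $x_0$.

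Set

$$
\eta=1-a_1/a_2\in(0,1),\qquad L=b_1/\eta,
$$

and define $\Phi:\mathbb R\to(0,2)$ by

$$
\Phi^{-1}(r)=\Phi_0^{-1}(r)+Lr. \tag{10}
$$

This function is analytic and increasing, has bounded derivatives, and satisfies $0<\Phi'\le1/(L+1)$. A neuron with transfer function $\Phi$ and self-excitation $L$ has the steady-state response $\Phi_0$. We will construct a network whose connectivity acts on functions of $y$ approximately as $\mathcal K+L$.

### B.2 An approximate identity

Let $\mathcal P_k\subset L^2(Y)$ be the space of restrictions of polynomials of degree at most $k$. Let $\nu_k$ be its dimension, and $\Pi_k(y,\tilde y)$ the kernel of the orthogonal projection onto it. Homogeneity gives $\Pi_k(y,y)=\nu_k$. Hence

$$
B_k(y,\tilde y)=\Pi_k(y,\tilde y)^2/\nu_k
$$

is a symmetric, invariant Markov kernel. It is the Berezin transform of $\mathcal P_k$ (Berezin 1972), and on the circle it is the Fejér kernel.

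Multiplication by a coordinate $y_i$ maps $\mathcal P_{k-1}$ into $\mathcal P_k$. In terms of Hilbert–Schmidt norms,

$$
\iint\Pi_k(y,\tilde y)^2\,y\cdot\tilde y=\sum_i\|\Pi_ky_i\Pi_k\|_{HS}^2\ge\sum_i\|y_i\Pi_{k-1}\|_{HS}^2=\nu_{k-1}.
$$

By homogeneity it follows that, for every $y$,

$$
\int B_k(y,\tilde y)\,|y-\tilde y|^2\,d\tilde y\le2\big(1-\nu_{k-1}/\nu_k\big).
$$

Since $\nu_k$ grows at most polynomially, the right side tends to zero along a subsequence. We restrict $k\ge2$ to this subsequence. Then $B_kf\to f$ uniformly for every continuous $f$.

### B.3 The domain

Fix $k$ and write $\nu=\nu_k$. The vectors $\varphi(y)=\Pi_k(y,\cdot)/\sqrt\nu\in\mathcal P_k$ have unit norm and overlaps $\Pi_k/\nu$. For a large integer $p$, set $p'=\lceil\eta p\nu/(1-\eta)^2\rceil$ and define the labels

$$
u=\Big(\sqrt{1-\eta}\;\varphi(y)\otimes\omega,\ \ \sqrt\eta\;\chi(y)\otimes\omega'\Big),\qquad y\in Y,\quad\omega\in S^{p-1},\quad\omega'\in S^{p'-1}.
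$$

The second block determines $y$ and $\omega'$, and the first then determines $\omega$. The labels thus form a single orbit $\Omega\cong Y\times S^{p-1}\times S^{p'-1}$ of the group $G=G_0\times SO(p)\times SO(p')$.

The overlap of two labels is

$$
s=(1-\eta)\frac{\Pi_k}{\nu}\,\tau+\eta\rho\,\tau',\qquad\tau=\omega\cdot\tilde\omega,\quad\tau'=\omega'\cdot\tilde\omega' .
$$

We choose the couplings

$$
J_0=b_0,\qquad J_1=\frac{Lp\nu}{a_2(1-\eta)^2}.
$$

By equivariance, $\mathcal C$ preserves the space $L^2(Y)$ of functions of $y$ alone, and also its orthogonal complement. We estimate both blocks as $p\to\infty$ with $k$ fixed.

*Terms of degree at least three.* These are bounded by $J_1c(1)|s|^3$. Their absolute value, averaged over $\tilde\omega$ and $\tilde\omega'$, is $O(p^{-1/2})$ uniformly. By the Schur test, their operator norm is $O(p^{-1/2})$ as well.

*Functions of $y$.* The averages of $\tau$, $\tau'$ and $\tau\tau'$ vanish, while those of $\tau^2$ and $\tau'^2$ are $1/p$ and $1/p'$. On $L^2(Y)$, the operator $\mathcal C$ therefore equals

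$$
\mathcal K+S_k,\qquad S_k=LB_k+E_k, \tag{11}
$$

where $E_k$ has a continuous, symmetric, invariant kernel that tends uniformly to zero as $p\to\infty$.

*The complement.* The kernels $\tau$ and $\tau^2-1/p$ have operator norms $1/p$ and $2/(p(p+2))$, and similarly for $\tau'$. The quadratic term thus contributes $O(1/p)$. The linear term $J_1a_1s$ is a sum of two self-adjoint operators with orthogonal ranges, whose norms are at most

$$
\frac{J_1a_1(1-\eta)}{p\nu}=L\qquad\text{and}\qquad\frac{J_1a_1\eta}{p'}\le\frac{a_1}{a_2}L .
$$

We now choose $p=p(k)$ so large that $|E_k|\le1/k$, that $p,p'>D+1$, and that

$$
\|\mathcal C\|\le L+\tfrac12\quad\text{on }L^2(Y)^\perp. \tag{12}
$$

### B.4 The fixed points

The operator $S_k$ has norm at most $L+\frac12$, both on $C(Y)$ and on $L^2(Y)$. For $h\in U$, the equation

$$
r=\Phi[h+S_kr]
$$

is therefore a contraction on $C(Y)$, with constant at most $(L+\frac12)/(L+1)$. Its solution $R_k(h)$ is smooth and equivariant in $h$. Its first two derivatives are bounded uniformly in $k$.

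By Eq. (10), $\Phi_0[h]$ solves the same equation with $S_k$ replaced by $L$. Since $S_k\to L$ strongly on $C(Y)$, the contraction estimate gives $R_k(h)\to\Phi_0[h]$. The derivative bounds then give $C^1$ convergence on bounded subsets of the finite-dimensional space $U$.

By Eq. (11), each solution $h\in U$ of

$$
h=\mathcal KR_k(h) \tag{13}
$$

gives a fixed point $x=h+S_kR_k(h)$ of the network on $\Omega$. The derivative of $R_k$ is the restriction to $U$ of $T^{-1}$, where

$$
T=V^{-1}-S_k\ge\tfrac12
$$

is self-adjoint. The projection of $R_k$ onto $U$ is thus the gradient of an invariant function $W_k$, normalized by $W_k(0)=0$. Equation (13) describes the critical points of $\frac12\langle h,\mathcal K^{-1}h\rangle-W_k(h)$ on $U$.

These invariant functions converge locally in $C^2$. The Hessian of the limit at $x_0$ has as its kernel the tangent space of the orbit $G_0x_0$, because that orbit is attracting. For large $k$, the implicit function theorem in the normal slice at $x_0$ gives a unique nearby critical point $h_k$ of the restriction to the slice, with $h_k\to x_0$. By invariance, $h_k$ is also a critical point on $U$.

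Uniqueness shows that $K$ fixes $h_k$. The stabilizer of any point of the slice near $x_0$ is contained in $K$, by the slice theorem (Bredon 1972). The resulting fixed point therefore has stabilizer $K\times SO(p)\times SO(p')$ in $G$, and its manifold is diffeomorphic to $Y$.

### B.5 Stability and population vector

The gain depends only on $y$, so $V^{1/2}\mathcal CV^{1/2}$ preserves the two blocks. On $L^2(Y)^\perp$, Eq. (12) bounds its norm by $(L+\frac12)/(L+1)<1$.

On $L^2(Y)$ we have

$$
\|f\|_V^2-\langle f,\mathcal Cf\rangle=\langle f,(T-\mathcal K)f\rangle .
$$

The number of eigenvalues $\lambda\ge1$ in this block therefore equals that of $T^{-1/2}\mathcal KT^{-1/2}$, and hence that of $\mathcal KT^{-1}$ on $U$. The latter operator converges to $\mathcal K\Phi_0'[x_0]$, which has $D$ eigenvalues equal to one and all others smaller. Thus $\lambda_{D+1}<1$ for large $k$, and the manifold is attracting.

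The rates do not depend on $\omega$ or $\omega'$, so $m=0$. Finally, every non-zero vector of label space has an orbit of dimension at least $\min(p,p')-1>D$. Since $D\ge1$, the manifold $Y$ covers no orbit. ∎

## Appendix C. Spherical RNNs

Here we prove Theorem 4. Write $u=(y,z)\in\mathbb R^d\times\mathbb R$, with the axes chosen so that $m$ lies on the $z$-axis. For $1\le i,j\le d$, let

$$
L_{ij}=y_i\partial_j-y_j\partial_i,\qquad\delta_{ij}=L_{ij}r .
$$

As in the proof of Theorem 2, each $\delta_{ij}$ is a neutral mode, orthogonal to constants and to linear functions.

### C.1 The test perturbations

We use the perturbations $z\delta_{ij}$ for $i<j$, together with $f_j=\sum_iy_i\delta_{ij}$. Lagrange's identity gives $\sum_jf_j^2=|y|^2\sum_{i<j}\delta_{ij}^2$, so

$$
\sum_j\|f_j\|_V^2+\sum_{i<j}\|z\delta_{ij}\|_V^2=\sum_{i<j}\|\delta_{ij}\|_V^2. \tag{14}
$$

Let $J(s)=J_0+J_1c(s)$, and let $F$ be an antiderivative of $J$. Primes on variables and on $\delta$ denote evaluation at a second point $u'$. We claim that

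$$
\sum_j\langle f_j,\mathcal Cf_j\rangle=\sum_{i<j}\iint\big(J(s)\,y\cdot y'+(d-2)F(s)\big)\,\delta_{ij}\delta'_{ij}. \tag{15}
$$

Both sides are continuous in the $C^1$ norm of $r$, so it suffices to prove this for an arbitrary smooth $r$. The left side equals $\sum_{i,j,k}\iint J\,y_iy'_k\,\delta_{ij}\delta'_{kj}$. Split

$$
y_iy'_k=y_ky'_i+(y_iy'_k-y_ky'_i).
$$

For the first part, multiply the identity $y_k\delta_{ij}+y_i\delta_{jk}+y_j\delta_{ki}=0$ by $y'_i\delta'_{kj}$ and sum over all indices. The first and third sums coincide, so

$$
\sum_{i,j,k}y_ky'_i\,\delta_{ij}\delta'_{kj}=(y\cdot y')\sum_{j<k}\delta_{jk}\delta'_{jk}.
$$

For the second part, note that $J(s)(y_iy'_k-y_ky'_i)=L_{ik}F(s)$. Integration by parts in $u$ gives

$$
-\sum_{j,k}\iint F\,\Big(\sum_iL_{ik}L_{ij}r\Big)\delta'_{kj}.
$$

Only the part of the bracket that is antisymmetric in $j$ and $k$ contributes. Since $[L_{ik},L_{ij}]=-L_{kj}$ for distinct $i,j,k$, that part equals $-\frac12(d-2)\delta_{kj}$. This proves Eq. (15).

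At a stable fixed point, add the inequalities (2) for all the test perturbations. Equations (3), (14) and (15) give

$$
\sum_{i<j}\iint\tilde c(s)\,\delta_{ij}\delta'_{ij}\le0,\qquad\text{where}\quad\tilde c(s)=(s-1)c(s)+(d-2)\int_0^sc. \tag{16}
$$

The coupling $J_0$, like any constant added to $c$, contributes only affine functions of $s$. These annihilate $\delta_{ij}$.

### C.2 Positivity

We show that, on spherical harmonics of each degree $\ell\ge2$, the eigenvalue of the kernel $\tilde c$ is non-negative, and is positive whenever the eigenvalue of $c$ is non-zero.

*Case (a).* By linearity and uniform convergence, it suffices to treat $c=(1+s)^K$. Both eigenvalues vanish for $\ell>K+1$, so let $2\le\ell\le K+1$.

By the Funk–Hecke and Rodrigues formulas (Dai & Xu 2013), the degree-$\ell$ eigenvalue of a polynomial kernel $g$ is a positive multiple of

$$
\int_{-1}^1g^{(\ell)}(s)(1-s^2)^p\,ds,\qquad p=\ell+d/2-1 .
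$$

Here $\tilde c^{(\ell)}=(s-1)c^{(\ell)}+(\ell+d-2)c^{(\ell-1)}$. One integration by parts turns the integral for $\tilde c$ into

$$
\int_{-1}^1c^{(\ell-1)}(s)\,(1-s^2)^p\Big(\frac{d-4}2+p\,\frac{1-s}{1+s}\Big)ds .
$$

Evaluating the two beta integrals shows that this has the sign of

$$
\frac{d-4}2+\frac{p(p+1)}{K+d/2}.
$$

Since $p\ge1+d/2$, this is positive for all $K$ if $d\ge4$, for $K\le15$ if $d=3$, and for $K\le4$ if $d=2$.

*Case (b).* By Eq. (6), for $j\ge2$ the coefficient of $s^j$ in $\tilde c$ is

$$
\frac{a_{j-1}}j\Big(j+d-2-\beta\big(j-1+\tfrac\alpha2\big)\Big)>0 .
$$

Each kernel $s^j$ is positive semidefinite, and is positive on harmonics of degree $j$. The claim follows.

### C.3 Axial symmetry and monotonicity

The modes $\delta_{ij}$ have no components of degree zero or one. Equation (16) and Section C.2 therefore imply $\mathcal C\delta_{ij}=0$. By Eq. (3), $L_{ij}x=0$ for all $i,j$, so $x=X(z)$ for some function $X$.

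Rotation in the $(y_1,z)$-plane gives the tangent vector $\xi=y_1\,dX/dz$ and the neutral mode $\delta=V\xi$. Both are odd under the reflection $u\mapsto\bar u$ that reverses $y_1$. On odd functions, $\mathcal C$ acts on the hemisphere $y_1>0$ through the kernel $J(u\cdot v)-J(u\cdot\bar v)$. This kernel is strictly positive, because $c$ is strictly increasing.

Suppose that $\delta$ took both signs on the hemisphere. Then $f=\operatorname{sign}(y_1)|\delta|$ would satisfy

$$
\langle f,\mathcal Cf\rangle>\langle\delta,\mathcal C\delta\rangle=\|f\|_V^2,
$$

contradicting stability. Hence either $\delta=0$, in which case $\xi=\mathcal C\delta=0$ and $x$ is uniform, or $\xi=\mathcal C\delta$ has a strict sign on the hemisphere. In the second case $X$ is strictly monotone, and $x$ is a single bump. ∎
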